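\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath,cite}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Exact Cost-Increment Formula for Semilinear Evolution Equations with Unbounded Control Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control of semilinear evolution equations on Banach spaces in which bounded control signals also act through a constant unbounded operator, as in boundary or point control. For data with $\gamma$-H\"older derivatives, we prove an exact cost-increment formula under a summability condition on the response of the linear part to short pulses. This extends a formula of Chertovskih, Pogodaev, Staritsyn and Aguiar for bounded control operators. The condition holds for impulse responses with an integrable power singularity, and for every $L^r$-admissible operator with $r<1+\gamma$. In Hilbert spaces with $\gamma=1$, it holds for every $L^2$-admissible operator if the data depend on the state through a compact operator whose singular values satisfy $\sum_j s_j^2/j<\infty$. The last two criteria are sharp. Under either of them, with Lipschitz derivatives and a positive quadratic control penalty, a sample-and-hold scheme is monotone on all sufficiently fine partitions, and its optimality residual obeys a convergence bound independent of the partition.
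\end{abstract}

\section{INTRODUCTION}

Distributed systems are often actuated at the boundary or at isolated points. In the semigroup description, such actuators are unbounded operators, with values outside the state space \cite{TW}. We ask when the costs of two controls of such a system can be compared exactly, by integrating a difference of Hamiltonians along a trajectory.

Identities of this kind yield descent methods without line search. They are known for nonlinear ordinary differential equations and flows on metric spaces \cite{PS24,PS25}, for Banach-space equations without an unbounded generator \cite{CPSA25}, and for certain wave problems with state-linear dynamics and cost \cite{KT}. The closest result is due to Chertovskih, Pogodaev, Staritsyn and Aguiar \cite[Proposition~1]{CPSA}, who treat mild solutions of semilinear equations with a bounded control operator. We adopt their idea of switching from one control to the other at a variable time. Their proof, however, meets two obstacles when the control operator is unbounded. First, the terminal state need only be H\"older continuous in the switching time. Second, admissibility gives a meaning to the trace of the costate only at almost every instant along each baseline trajectory. The formula needs this trace on a continuum of such trajectories, at one prescribed instant on each.

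We overcome both obstacles under one summability condition, introduced in Section~II. Section~III contains the formula (Theorem~\ref{th:main}, which includes \cite[Proposition~1]{CPSA}), the sharpness of two criteria for it (Theorem~\ref{th:sharp}), and a descent method (Theorem~\ref{th:descent}), followed by three examples. All proofs are in the appendix. Their subdivision arguments adapt ideas of Young \cite{Young} and of Christ and Kiselev \cite{CK}. The singular-value condition is that of the Matsaev ideal, familiar from triangular truncation of linear operators \cite{GK}.

\section{Control Problem and Analytical Setting}

Let $X$ be a real Banach space and $E$ a real separable Hilbert space, with scalar product $\mathrm u\cdot\mathrm v$ and norm $|\mathrm u|$. Fix $I\doteq[0,T]$, $\alpha\ge0$, and a nonempty closed bounded convex set $U\subset E$. Over the set $\U$ of measurable maps $u\colon I\to U$, we minimize
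\[
\mathcal I[u]\doteq J[u]+\frac\alpha2\int_I|u(t)|^2\d t,
\qquad J[u]\doteq\ell(x^u_T).
\]
The trajectory $x=x^u$ starts at a given $\mathrm x_0\in X$ and solves
\begin{equation}\label{state}
\begin{gathered}
\dot x_t=Ax_t+F_t(x_t,u(t))+Bu(t),\\
F_t(\mathrm x,\mathrm u)\doteq f_t(\mathrm x)+G_t(\mathrm x)\,\mathrm u.
\end{gathered}
\end{equation}
Here $A$ generates a $C_0$ semigroup $(S_t)$, while $f_t\colon X\to X$ and $G_t\colon X\to\mathcal L(E;X)$. The operator $B$ belongs to $\mathcal L(E;X_{-1})$, where $X_{-1}$ is the completion of $X$ in the norm $\|(\omega-A)^{-1}\mathrm x\|$ for a large $\omega$. The semigroup extends to $X_{-1}$. The problem in \cite{CPSA} corresponds to $E=\R^m$ and $B=0$.

\subsection{Notation \& Hypotheses}

Measurability is understood in Bochner's sense. We write $\|\cdot\|_r$ for the norm of $L^r(I;E)$, $r'$ for the conjugate exponent, and $\langle\phi,\psi\rangle\doteq\int_I\phi\cdot\psi\d t$. A prime on an operator denotes its adjoint. Constants $C$ depend only on the problem data.

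The operator $B$ is \emph{$L^r$-admissible}, $1\le r<\infty$, if
\[
W\phi\doteq\int_IS_\tau B\phi(\tau)\d\tau
\]
defines a bounded map $L^r(I;E)\to X$. In that case
\[
\B_t\phi\doteq\int_0^tS_{t-\tau}B\phi(\tau)\d\tau
=W\bigl(\mathbf 1_{[0,t]}\,\phi(t-\cdot)\bigr)
\]
satisfies $\|\B_t\phi\|\le C\|\phi\|_r$. It is continuous in $t$, since translations are continuous in $L^r$.

The data may be regular with respect to a seminorm weaker than the norm of $X$. To exploit this, fix a Banach space $Z$ and $K\in\mathcal L(X;Z)$, and put $[\mathrm x]\doteq\|K\mathrm x\|_Z$. The basic choice is $K=\mathrm{id}_X$. Fix also $\gamma\in(0,1]$ and set $q\doteq1+\gamma$.

\smallskip\noindent
$(\mathbf A)$ The operator $B$ is $L^r$-admissible for some $r\in[1,\infty)$, and $\ell\in C^1(X)$. The maps $f,G$ are measurable in $t$. There is $M$ such that, for a.a.\ $t$, each $\Psi\in\{f_t,G_t\}$ is $C^1$, $\|\Psi(0)\|\le M$, and, for all $\mathrm x,\mathrm y,\eta\in X$,
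\begin{align}
\|D\Psi(\mathrm x)\eta\|&\le M[\eta],\notag\\
\|D\Psi(\mathrm x)\eta-D\Psi(\mathrm y)\eta\|&\le M[\mathrm x-\mathrm y]^\gamma[\eta].\label{holder}
\end{align}

\noindent
$(\mathbf A_+)$ Inequality \eqref{holder} holds for $\Psi=\ell$ and $\mathrm x,\mathrm y$ in any bounded set, with a constant depending on the set.
\smallskip

Under $(\mathbf A)$, the contraction principle gives a unique continuous solution $x_t=\Phi^u_{s,t}(\mathrm x)$, $t\in[s,T]$, of
\[
x_t=S_{t-s}\mathrm x+\B_t(\mathbf 1_{[s,T]}u)
+\int_s^t\!S_{t-\tau}F_\tau(x_\tau,u(\tau))\d\tau .
\]
Uniqueness implies $\Phi^u_{\tau,t}\circ\Phi^u_{s,\tau}=\Phi^u_{s,t}$. By Gr\"onwall's inequality, all trajectories $x^u_t=\Phi^u_{0,t}(\mathrm x_0)$ lie in one ball.

\subsection{Differentiability of the Cost}

For $u\in\U$ and $\phi\in L^r(I;E)$, let $z=z^{u,\phi}\in C(I;X)$ solve the linearized equation
\begin{multline}\label{lin}
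z_t=\B_t\phi+\int_0^tS_{t-\tau}\bigl(G_\tau(x^u_\tau)\phi(\tau)\\
+D_{\mathrm x}F_\tau(x^u_\tau,u(\tau))z_\tau\bigr)\d\tau .
\end{multline}
We measure inputs by
\begin{align*}
\N(\phi)&\doteq\|\phi\|_1+[\B_T\phi]+\Bigl(\int_I[\B_t\phi]^q\d t\Bigr)^{1/q},\\
\Omega(w,\phi)&\doteq\N(w)^\gamma\N(\phi)+\|w\|_r\|\phi\|_1+\|w\|_1\|\phi\|_r.
\end{align*}
Given a baseline control $\bar u\in\U$, write $\bar\Phi\doteq\Phi^{\bar u}$ and $\bar p_t\doteq\ell\circ\bar\Phi_{t,T}$.

\begin{lemma}\label{lem}
Assume $(\mathbf A)$. Let $u,v\in\U$ and $w=v-u$.
\begin{enumerate}
\item There is a unique $\nabla J[u]\in L^{r'}(I;E)$ with $\langle\nabla J[u],\phi\rangle=D\ell(x^u_T)z^{u,\phi}_T$ for all $\phi\in L^r$. Moreover,
\begin{equation}\label{mean}
J[v]-J[u]=\int_0^1\langle\nabla J[u+\theta w],w\rangle\d\theta.
\end{equation}
\item Each $\bar p_t$ is Fr\'echet differentiable. If $u=\bar u$ and $\phi=0$ on $(t,T]$, then $\langle\nabla J[u],\phi\rangle=D\bar p_t(x^u_t)z^{u,\phi}_t$.
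\item If $(\mathbf A_+)$ holds, then
\begin{equation}\label{grad}
|\langle\nabla J[v]-\nabla J[u],\phi\rangle|\le C\,\Omega(w,\phi).
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Response to Short Pulses}

For an interval $\Delta\subset\R$, define
\[
\nu(\Delta)\doteq\sup\bigl\{[W\phi]\colon|\phi|\le\mathbf 1_{\Delta\cap I}\bigr\}.
\]
This set function is monotone and subadditive. Let $\mathcal D_n$ be the partition of $[0,T)$ into half-open intervals of length $h_n\doteq2^{-n}T$. Our key hypothesis is
\[
(\mathbf D)\qquad\sum_{n\ge0}V_n<\infty,\qquad
V_n\doteq\sum_{\Delta\in\mathcal D_n}\nu(\Delta)^{1+\gamma}.
\]

\begin{proposition}\label{crit}
Under $(\mathbf A)$, each of the following implies $(\mathbf D)$:
\begin{itemize}
\item[(a)] $r<1+\gamma$;
\item[(b)] $\|S_tB\|_{\mathcal L(E;X)}\le Ct^{-\beta}$ on $(0,T]$ for some $\beta\in[0,1)$;
\item[(c)] $r=2$, $\gamma=1$, $X$ and $Z$ are Hilbert spaces, and $K$ is compact with singular values $s_1\ge s_2\ge\dots$ such that
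\begin{equation}\label{mats}
\sum_{j\ge1}s_j^2/j<\infty.
\end{equation}
\end{itemize}
\end{proposition}

Case (b) is typical of parabolic equations. Cases (a) and (c) require no smoothing from the semigroup, and (c) includes $K$ in any Schatten class of finite exponent.

\section{Exact Increment Formula and Monotone Descent}

The adjoint of $B$ need not act on all of $X'$, so we use the weak form of Weiss's Lebesgue extension \cite{Weiss}. A functional $\mathrm p\in X'$ belongs to $D(B_L')$ if some vector $B_L'\mathrm p\in E$ satisfies
\[
e\cdot B_L'\mathrm p=\lim_{h\downarrow0}\mathrm p\Bigl(\frac1h\int_0^hS_\tau Be\d\tau\Bigr)\qquad\forall e\in E.
\]
If $B\in\mathcal L(E;X)$, then $B_L'=B'$. Whenever $D\bar p_t(\mathrm x)\in D(B_L')$, set
\begin{align*}
\bar Y_t(\mathrm x)&\doteq\bigl(G_t(\mathrm x)'+B_L'\bigr)D\bar p_t(\mathrm x),\\
\bar H_t(\mathrm x,\mathrm u)&\doteq\frac\alpha2|\mathrm u|^2+\mathrm u\cdot\bar Y_t(\mathrm x).
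\end{align*}
For $u\in\U$ and $x=x^u$, consider the switched control $u\triangleright_s\bar u\doteq\mathbf 1_{[0,s)}u+\mathbf 1_{[s,T]}\bar u$ and its terminal cost
\[
g(s)\doteq J[u\triangleright_s\bar u]=\bar p_s(x_s).
\]

\begin{theorem}\label{th:main}
Assume $(\mathbf A)$. Suppose that either $(\mathbf A_+)$ and $(\mathbf D)$ hold, or $r=1$. Then, for all $\bar u,u\in\U$:
\begin{enumerate}
\item $D\bar p_t(x_t)\in D(B_L')$ for a.a.\ $t$, and $t\mapsto\bar Y_t(x_t)$ belongs to $L^1(I;E)$;
\item $g$ is absolutely continuous, and $g'(t)=(u(t)-\bar u(t))\cdot\bar Y_t(x_t)$ for a.a.\ $t$.
\end{enumerate}
Consequently,
\begin{equation}\label{exact}
\mathcal I[u]-\mathcal I[\bar u]=\int_I\bigl(\bar H_t(x_t,u(t))-\bar H_t(x_t,\bar u(t))\bigr)\d t.
\end{equation}
\end{theorem}

The choice $B=0$, $r=\gamma=1$, $K=\mathrm{id}_X$, $E=\R^m$ gives \cite[Proposition~1]{CPSA}. For unbounded $B$, item~1 is a hidden regularity property: the Hamiltonian may be undefined at a given $(t,\mathrm x)$, yet it is defined at almost every time along \emph{every} trajectory.

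Criteria (a) and (c) cannot be relaxed.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item For every $\gamma\in(0,1]$ there is a problem satisfying $(\mathbf A)$ and $(\mathbf A_+)$ with $r=1+\gamma$, and a pair of controls, for which both sides of \eqref{exact} are defined and differ.
\item Let $K$ be any bounded operator between real Hilbert spaces $X,Z$ that is noncompact or violates \eqref{mats}. There is a problem on $X$ with $f=G=0$ and quadratic $\ell$, satisfying $(\mathbf A)$ and $(\mathbf A_+)$ with this $K$, $r=2$ and $\gamma=1$, in which $g$ has unbounded variation for $\bar u=0$ and some continuous $u\in\U$.
\end{enumerate}
\end{theorem}

Thus, in Hilbert spaces, Theorem~\ref{th:main} extends to all problems satisfying $(\mathbf A)$, $(\mathbf A_+)$ with $r=2$, $\gamma=1$ and a given $K$ \emph{if and only if} $K$ is compact and satisfies \eqref{mats}.

Item~1 is related to the correction that unbounded control operators produce in Riccati equations \cite{WW}. In item~2, no correction of the Hamiltonian can help. Indeed, if \eqref{exact} held for all controls with some function $\bar H$ and a Lebesgue integral, applying it to $u\triangleright_s\bar u$ would make $g$ absolutely continuous.

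\subsection{Descent via Sampled Feedback}

For $\alpha>0$, the minimizer of $\bar H_t(\mathrm x,\cdot)$ on $U$ is $\Pi_U(-\bar Y_t(\mathrm x)/\alpha)$, where $\Pi_U$ is the metric projection. The scheme of \cite{CPSA} evaluates a finite-difference version of this feedback at a frozen state. Since $\bar Y_t$ is now only known to exist along trajectories, we transport each sample by the baseline flow. We also use exact derivatives.

Fix $0=t_0<\dots<t_N=T$. Given $\bar u$, define successively, for $k=0,\dots,N-1$,
\begin{equation}\label{sweep}
u(t)\doteq\Pi_U\Bigl(-\alpha^{-1}\bar Y_t\bigl(\bar\Phi_{t_k,t}(x^u_{t_k})\bigr)\Bigr),\quad t\in[t_k,t_{k+1}).
\end{equation}
This is well defined by Theorem~\ref{th:main} applied to $u\triangleright_{t_k}\bar u$. Iterating the map $\bar u\mapsto u$ from any $u^0\in\U$ gives a sequence $(u^i)$. We monitor the residual
\[
\varrho[u]\doteq\bigl\|u-\Pi_U(-\nabla J[u]/\alpha)\bigr\|_2.
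\]
By \eqref{ident} below, $\varrho[\bar u]=0$ is Pontryagin's condition that $\bar u(t)$ minimize $\bar H_t(x^{\bar u}_t,\cdot)$ on $U$ for a.a.\ $t$.

\begin{theorem}\label{th:descent}
Assume $(\mathbf A)$ and $(\mathbf A_+)$ with $\gamma=1$, let $\alpha>0$, and let (a) or (c) hold. There are $\delta,c>0$ and $\vartheta\in(0,1)$, depending only on the problem data, such that on every partition of mesh at most $\delta$,
\[
\mathcal I[u^i]-\mathcal I[u^{i+1}]\ge\frac\alpha4\|u^{i+1}-u^i\|_2^2\ge c\,\varrho[u^i]^2.
\]
In particular, $\varrho[u^i]\to0$ and
\[
\min_{i<n}\varrho[u^i]^2\le\frac{\mathcal I[u^0]-\inf\mathcal I}{cn}.
\]
If $J$ is convex, then $\mathcal I[u^i]-\inf\mathcal I\le\vartheta^i(\mathcal I[u^0]-\inf\mathcal I)$.
\end{theorem}

Rule \eqref{sweep} is a cyclic block method, and the decrease estimate follows the usual pattern for such methods \cite{BT}. Their general rate bounds grow with the number of blocks; see \cite{SH}, where triangular truncation is used. The constants above do not.

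\subsection{Illustration: Point and Boundary Actuators}

\emph{Reaction--diffusion.} On the circle, consider
\[
\partial_ty=\partial_{\theta\theta}y+a(y)+\textstyle\sum_{j=1}^m u_j(t)\,\delta_{\theta_j},
\]
where $a\in C^2(\R)$ has bounded first and second derivatives. Take $X=C(\mathbb T^1)$, $K=\mathrm{id}_X$ and $\ell(y)=\frac12\|y-\widehat y\|_{L^2}^2$. The heat kernel is $O(t^{-1/2})$ in $X$, so $B$ is $L^r$-admissible for $r>2$ and (b) holds. Theorem~\ref{th:main} applies.

\emph{Schr\"odinger equation.} In $X=L^2(\R;\mathbb C)$, consider
\[
\mathrm i\,\partial_ty+\partial_{\theta\theta}y=u_1(t)\,\delta_0+u_2(t)\,a(\theta)\,y,\qquad a\in L^\infty(\R).
\]
Here $S_t\delta_0\notin X$, so (b) fails. The dual of the $L^4_tL^\infty_\theta$ Strichartz estimate \cite{Caz} says that $B$ is $L^{4/3}$-admissible. By (a), formula \eqref{exact} holds for every cost whose derivative is $\gamma$-H\"older on bounded sets with $\gamma>1/3$.

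\emph{Sine-Gordon equation.} On $(0,1)$, consider
\[
\partial_{tt}y=\partial_{\theta\theta}y-\sin y,\quad y(t,0)=0,\quad\partial_\theta y(t,1)=u(t).
\]
The control operator is $L^2$-admissible in the energy space \cite[Ch.~10]{TW}. Take $K(y,\partial_ty)=y\in H^{3/4}(0,1)$, so that $s_j=O(j^{-1/4})$. Since $H^{3/4}\subset L^\infty$, hypotheses $(\mathbf A)$ and $(\mathbf A_+)$ hold with $\gamma=1$ for $\ell=\frac12\|y-\widehat y\|^2_{L^2}$. Theorems~\ref{th:main} and~\ref{th:descent} apply by (c).

\section{CONCLUSION}

The exact increment formula persists for unbounded control operators under $(\mathbf A)$, $(\mathbf A_+)$ and $(\mathbf D)$. The criteria $r<1+\gamma$ and \eqref{mats} are optimal over their respective classes of problems. We do not claim that $(\mathbf D)$ is necessary for each individual system. State-dependent unbounded actuators and the solvability of the unsampled feedback loop are not treated here.

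\section*{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem}}

Put $\xi\doteq x^v-x^u$ and $z\doteq z^{u,\phi}$. By $(\mathbf A)$ and the boundedness of trajectories, both pairs $(\zeta,\psi)=(\xi,w)$ and $(\zeta,\psi)=(z,\phi)$ satisfy
\[
\|\zeta_t-\B_t\psi\|\le C\|\psi\|_1+C\int_0^t[\zeta_\tau]\d\tau.
\]
Insert $[\zeta_\tau]\le[\B_\tau\psi]+C\|\zeta_\tau-\B_\tau\psi\|$. Gr\"onwall's inequality gives $\|\zeta_t-\B_t\psi\|\le C\N(\psi)$. Since $\N(\psi)\le C\|\psi\|_r$, we obtain
\begin{equation}\label{est1}
\begin{gathered}
\sup\nolimits_t\|\zeta_t\|\le C\|\psi\|_r,\\
[\zeta_T]+\Bigl(\int_I[\zeta_t]^q\d t\Bigr)^{1/q}\le C\N(\psi).
\end{gathered}
\end{equation}
In particular, $\phi\mapsto D\ell(x^u_T)z_T$ is a bounded linear functional on $L^r(I;E)$. This defines $\nabla J[u]$.

The operator $B$ cancels in the equation for $d\doteq z^{v,\phi}-z$, and therefore
\begin{multline*}
\|d_t\|\le C\int_0^t\bigl(\|d_\tau\|+[\xi_\tau]^\gamma[z_\tau]\\
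+[\xi_\tau]\,|\phi(\tau)|+|w(\tau)|\,[z_\tau]\bigr)\d\tau.
\end{multline*}
Apply H\"older's inequality with exponents $q/\gamma$ and $q$ to the second term. Then \eqref{est1} and Gr\"onwall's inequality yield
\begin{equation}\label{est2}
\sup\nolimits_t\|d_t\|\le C\,\Omega(w,\phi).
\end{equation}
Furthermore,
\begin{multline}\label{split}
\langle\nabla J[v]-\nabla J[u],\phi\rangle\\
=\bigl(D\ell(x^v_T)-D\ell(x^u_T)\bigr)z^{v,\phi}_T+D\ell(x^u_T)d_T.
\end{multline}
Under $(\mathbf A_+)$, the first term is at most $C[\xi_T]^\gamma[z_T^{v,\phi}]$ in modulus, and $D\ell$ is bounded on bounded sets. This proves item~3.

For $\theta\in(0,1]$, the operator $B$ also cancels in the equation for $\rho\doteq x^{u+\theta w}-x^u-\theta z^{u,w}$. By \eqref{holder} and \eqref{est1},
\[
\|\rho_t\|\le C\int_0^t\|\rho_\tau\|\d\tau+C\theta^{1+\gamma},
\]
so $\rho=O(\theta^{1+\gamma})$. Applying this at each point of the segment shows that the continuous function $\theta\mapsto J[u+\theta w]$ has right derivative $\langle\nabla J[u+\theta w],w\rangle$. This derivative is continuous by \eqref{est1}--\eqref{split} and the continuity of $D\ell$. Hence \eqref{mean} holds.

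The same remainder estimate for a perturbation $\eta$ of the initial state gives
\[
\bar\Phi_{t,T}(\mathrm x+\eta)-\bar\Phi_{t,T}(\mathrm x)=\zeta_T+O(\|\eta\|^{1+\gamma}).
\]
Here $\zeta$ is the mild solution of the homogeneous linearized equation along $\bar\Phi_{t,\cdot}(\mathrm x)$ with $\zeta_t=\eta$. Thus $\bar p_t$ is Fr\'echet differentiable. Under the conditions of item~2, $z^{u,\phi}$ solves that equation on $[t,T]$ with $\mathrm x=x^u_t$, and the stated identity follows.

\subsection{Proof of Proposition~\ref{crit}}

In case (a), $\nu(\Delta)\le C|\Delta|^{1/r}$, so $V_n\le Ch_n^{q/r-1}$. In case (b), $\nu(\Delta)\le C\int_\Delta\tau^{-\beta}\d\tau$ for $\Delta\subset I$, so
\[
V_n\le\max_{\Delta\in\mathcal D_n}\nu(\Delta)^\gamma\sum_{\Delta\in\mathcal D_n}\nu(\Delta)\le Ch_n^{\gamma(1-\beta)}.
\]

For (c) we prove a stronger fact, needed later. Let $\lambda(\Delta)$ be the norm of $KW$ on $L^2(\Delta\cap I;E)$. Let $\kappa_n$ be the supremum of $\sum_i\lambda(\Delta_i)^2$ over families of at most $2^n$ disjoint intervals. We claim that, in case (c) and whenever $r<2$,
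\begin{equation}\label{L2}
\lim_{h\downarrow0}\sup_{|\Delta|\le h}\lambda(\Delta)=0,\qquad
\sum_n2^{-n}\kappa_n<\infty.
\end{equation}

If $r<2$, put $\sigma\doteq2/r-1\in(0,1]$. H\"older's inequality gives $\lambda(\Delta)^2\le C|\Delta\cap I|^\sigma$, and hence $\kappa_n\le C2^{n(1-\sigma)}$.

In case (c), unit vectors of $L^2$ supported on intervals of vanishing length converge weakly to zero. Since $KW$ is compact, the first relation follows. Unit vectors $\phi_i$ with disjoint supports are orthonormal, so Ky Fan's maximum principle gives
\[
\sum_{i\le2^n}\|KW\phi_i\|^2\le\sum_{j\le2^n}s_j(KW)^2\le\|W\|^2\sum_{j\le2^n}s_j^2.
\]
Consequently, $\sum_n2^{-n}\kappa_n\le2\|W\|^2\sum_js_j^2/j$, which proves \eqref{L2}.

Finally, $\nu(\Delta)^2\le|\Delta|\lambda(\Delta)^2$. In case (c) this gives $V_n\le h_n\kappa_n$, and $(\mathbf D)$ follows.

\subsection{Proof of Theorem~\ref{th:main}}

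Write $w\doteq u-\bar u$, $v^s\doteq u\triangleright_s\bar u$ and $y^s\doteq\nabla J[v^s]$. Each $y^s$ is defined only almost everywhere, and we must give a meaning to the diagonal $y^t(t)$. Its approximations are
\[
Y_n\doteq y^a\quad\text{on }[a,a+h_n)\in\mathcal D_n.
\]
We first assume $(\mathbf A_+)$ and $(\mathbf D)$.

\smallskip\noindent
\emph{1) A summable error.} For an interval $\Delta\subset I$, let $\mu(\Delta)$ be the supremum of
\[
\int_\Delta\bigl|\nabla J[v]-\nabla J[\tilde v]\bigr|\d t
\]
over $v,\tilde v\in\U$ that agree outside $\Delta$. It is monotone in $\Delta$. If $|\phi|\le\mathbf 1_\Delta$, then $[\B_t\phi]\le\nu(t-\Delta)$. The right side is the supremum of these continuous functions of $t$, so it is measurable. Since $U$ is bounded, \eqref{grad} gives
\begin{multline*}
\mu(\Delta)\le C\Bigl(|\Delta|^q+|\Delta|^{1+1/r}\\
+\nu(T-\Delta)^q+\int_I\nu(t-\Delta)^q\d t\Bigr).
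\end{multline*}

For $\Delta\in\mathcal D_n$, let $\Delta^*$ be the union of $\Delta$ and its left neighbor, if there is one. Fix $t$. Each set $t-\Delta^*$ meets at most three members of $\mathcal D_n$ in positive measure, and each member is met in this way at most three times. Subadditivity therefore gives $\sum_{\Delta\in\mathcal D_n}\nu(t-\Delta^*)^q\le3^qV_n$. Hence
\begin{equation}\label{sum}
\epsilon_n\doteq\sum_{\Delta\in\mathcal D_n}\mu(\Delta^*)\le C\bigl(V_n+h_n^\gamma+h_n^{1/r}\bigr),
\end{equation}
and $\sum_n\epsilon_n<\infty$.

\smallskip\noindent
\emph{2) Absolute continuity.} On the left half of $\Delta=[a,a+h_n)\in\mathcal D_n$, the difference $Y_{n+1}-Y_n$ vanishes. On the right half it equals $y^{a+h_{n+1}}-y^a$. Thus $\|Y_{n+1}-Y_n\|_1\le\epsilon_n$, and $Y_n$ converges in $L^1$ and almost everywhere to some $Y$.

Apply \eqref{mean} to $v^a$ and $v^{a+h_n}=v^a+\mathbf 1_\Delta w$. All controls on this segment agree outside $\Delta$, so
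\begin{equation}\label{cell}
\Bigl|g(a+h_n)-g(a)-\int_\Delta w\cdot Y_n\d t\Bigr|\le C\mu(\Delta).
\end{equation}
Summing and letting $n\to\infty$, we obtain
\begin{equation}\label{gint}
g(s)-g(0)=\int_0^sw\cdot Y\d t
\end{equation}
at all dyadic points $s$. The function $g$ is continuous by \eqref{est1}, so \eqref{gint} holds on $I$.

\smallskip\noindent
\emph{3) The diagonal trace.} We show that, for a.a.\ $t$,
\begin{equation}\label{trace}
\lim_{h\downarrow0}\frac1h\int_{t-h}^t|y^t(\tau)-Y(t)|\d\tau=0.
\end{equation}
Set $R_k\doteq\sum_{n\ge k}|Y_{n+1}-Y_n|$, and let $M_n$ equal $\mu(\Delta^*)/h_n$ on each $\Delta\in\mathcal D_n$. The functions $R_k$ are integrable and decrease to zero almost everywhere. Also $M_n\to0$ almost everywhere, because $\sum_n\int_IM_n\d t=\sum_n\epsilon_n<\infty$.

Fix $t\in(0,T)$ at which both limits hold and which is a Lebesgue point of $Y$ and of every $R_k$. For $0<h<t$, choose $n$ with $h_n/2<h\le h_n$, and let $\Delta\in\mathcal D_n$ contain $t$. Then $[t-h,t]\subset\Delta^*$. On each of the at most two cells of $\Delta^*$, we have $Y_n=y^a$ with $a\in\Delta^*$, and $v^a=v^t$ outside $\Delta^*$. Therefore
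\[
\frac1h\int_{t-h}^t|y^t-Y_n|\d\tau\le\frac{2\mu(\Delta^*)}h\le4M_n(t).
\]
For $n\ge k$ we also have $|Y_n-Y|\le R_k$ almost everywhere. So the upper limit in \eqref{trace} is at most $R_k(t)$. Letting $k\to\infty$ proves \eqref{trace}.

\smallskip\noindent
\emph{4) Identification.} Let $t$ satisfy \eqref{trace} and be a Lebesgue point of $\tau\mapsto G_\tau(x_\tau)\in\mathcal L(E;X)$. For any $e\in E$, take $\phi=\mathbf 1_{[t-h,t]}e$ and $z=z^{v^t,\phi}$. Then $z=0$ on $[0,t-h]$, and $\sup_\tau\|z_\tau\|=O(h^{1/r})$ by \eqref{est1}. Since $x^{v^t}=x$ on $[0,t]$, equation \eqref{lin} and the strong continuity of the semigroup give
\[
z_t=\int_0^hS_\tau Be\d\tau+h\,G_t(x_t)e+o(h).
\]
By item~2 of Lemma~\ref{lem} and \eqref{trace},
\[
\frac1hD\bar p_t(x_t)z_t=\frac1h\int_{t-h}^te\cdot y^t\d\tau\longrightarrow e\cdot Y(t).
\]
Hence $B_L'D\bar p_t(x_t)$ exists and equals $Y(t)-G_t(x_t)'D\bar p_t(x_t)$. In other words, $\bar Y_t(x_t)=Y(t)$. Together with \eqref{gint}, this proves both items. Adding the control penalties to $g(T)-g(0)=J[u]-J[\bar u]$ gives \eqref{exact}.

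\smallskip\noindent
\emph{5) The case $r=1$.} Now assume only $(\mathbf A)$ with $r=1$. Let $\chi(h)$ be the supremum of $\|\nabla J[v]-y^s\|_\infty$ over $s\in I$ and $v\in\U$ that agree with $v^s$ outside an interval of length $h\le T$. For such $v$,
\[
\|x^v_T-x^{v^s}_T\|\le Ch,\qquad\Omega(v-v^s,\phi)\le Ch^\gamma\|\phi\|_1.
\]
The set $\{x^{v^s}_T\colon s\in I\}$ is compact and $D\ell$ is continuous. Thus \eqref{est1}--\eqref{split} give $\chi(h)\to0$ as $h\downarrow0$.

Since $\|Y_k-Y_n\|_\infty\le\chi(h_n)$ for $k\ge n$, the sequence $Y_n$ converges in $L^\infty$ to some $Y$. Estimate \eqref{cell} holds with right side $Ch_n\chi(h_n)$, which yields \eqref{gint}. Moreover, $|y^t-Y|\le\chi(2h)$ almost everywhere on $[t-h,t]$ for small $h$. So \eqref{trace} holds at the Lebesgue points of $Y$, and Step~4 applies unchanged.

\subsection{Proof of Theorem~\ref{th:sharp}}

In both examples $f=G=0$, $\mathrm x_0=0$ and $\bar u=0$.

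\smallskip\noindent
1) Take $X=L^q(0,\infty)$, $K=\mathrm{id}_X$ and $U=[-1,1]$. Let $S_t$ be the right shift, and let $B\mathrm u\doteq\mathrm u\,(1-A)b\in X_{-1}$ with $b(\theta)=e^{-\theta}$. This is transport with a controlled inflow. Indeed,
\[
\int_0^hS_\tau B1\d\tau=\int_0^hS_\tau b\d\tau-S_hb+b=\mathbf 1_{(0,h)}.
\]
Hence $W$ is extension by zero, and $B$ is $L^q$-admissible.

The cost $\ell(\mathrm x)=\|\mathrm x\|^q/q$ has derivative $|\mathrm x|^\gamma\operatorname{sign}\mathrm x$. This map is $\gamma$-H\"older from $L^q$ to $L^{q/\gamma}=X'$, so $(\mathbf A_+)$ holds. The shifts are isometries, so $\bar p_t=\ell$. For $u\equiv1$ we have $x_t=\mathbf 1_{(0,t)}$, and thus $\bar Y_t(x_t)=1$ for $t>0$. The left side of \eqref{exact} is $T/q+\alpha T/2$, whereas the right side is $T+\alpha T/2$.

\smallskip\noindent
2) There are an orthonormal sequence $(e_i)$ in $X$ and bounded numbers $k_j\ge0$ such that $\sum_jk_j^2/j=\infty$ and
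\[
\ell(\mathrm x)\doteq\sum_{j\ge1}k_j^2|\mathrm x_{(j)}|^2\le[\mathrm x]^2,
\]
where $\mathrm x_{(j)}\doteq(\mathrm x,e_{2j-1})_X+\mathrm i\,(\mathrm x,e_{2j})_X$. If $K$ is compact, take its right singular vectors and $k_j=s_{2j}$. Otherwise, the spectral projection of $K'K$ on $[k^2,\infty)$ has infinite rank for some $k>0$; take $(e_i)$ in its range and $k_j=k$. The Cauchy--Schwarz inequality gives $(\mathbf A_+)$ with $\gamma=1$.

Let $E=\mathbb C\simeq\R^2$, let $U$ be the closed unit disk, and let $T=2\pi$. Consider
\[
\dot x_{(j)}=\mathrm ij\,x_{(j)}+u(t),\qquad j\ge1,
\]
with trivial dynamics on the orthogonal complement of $(e_i)$. The control operator maps into $X_{-1}$ because $\sum j^{-2}<\infty$, and it is $L^2$-admissible by Bessel's inequality. The free flow preserves $\ell$, so $g(t)=\ell(x^u_t)$.

Suppose that $g$ has bounded variation for every continuous $u\in\U$. Let $x^1$ be the trajectory of $u\equiv1$. By homogeneity and polarization,
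\[
b_v(t)\doteq\operatorname{Re}\sum_jk_j^2\,x^v_{t,(j)}\,\overline{x^1_{t,(j)}}
\]
has bounded variation for every $v\in C(I;\mathbb C)$. The map $v\mapsto\operatorname{Var}b_v$ is then an everywhere finite supremum of continuous seminorms. The uniform boundedness principle gives $\operatorname{Var}b_v\le C\|v\|_\infty$.

Now take $v(t)=e^{-\mathrm int}$ with an integer $n\ge2$. Then
\[
x^v_{t,(j)}=\frac{e^{\mathrm ijt}-e^{-\mathrm int}}{\mathrm i(j+n)},\qquad
x^1_{t,(j)}=\frac{e^{\mathrm ijt}-1}{\mathrm ij},
\]
and $b_v$ is the uniformly convergent series
\[
b_v(t)=\sum_jk_j^2\,\frac{1-\cos jt-\cos(j+n)t+\cos nt}{j(j+n)}.
\]
Integration by parts gives
\begin{align*}
\operatorname{Var}b_v&\ge n\int_0^{2\pi}b_v(t)\cos nt\d t\\
&=\pi n\sum_{j\ne n}\frac{k_j^2}{j(j+n)}\ge\frac\pi2\sum_{j<n}\frac{k_j^2}j.
\end{align*}
The last expression tends to infinity while $\|v\|_\infty=1$, a contradiction.

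\subsection{Proof of Theorem~\ref{th:descent}}

We keep the notation $w$, $v^s$, $y^s$. Apply Steps~3 and~4 of the proof of Theorem~\ref{th:main} with $v^s$ in place of $u$. Since $v^s\triangleright_t\bar u=v^s$ for $t\ge s$, Lebesgue differentiation yields
\begin{equation}\label{ident}
y^s(t)=\bar Y_t\bigl(\bar\Phi_{s,t}(x_s)\bigr)\quad\text{for a.a.\ }t>s.
\end{equation}
Thus \eqref{sweep} reads $u=\Pi_U(-\widehat Y/\alpha)$, where $\widehat Y\doteq y^{t_k}$ on $[t_k,t_{k+1})$. By strong convexity, every $v\in\U$ satisfies
\begin{equation}\label{prox}
\langle\widehat Y,u-v\rangle+\frac\alpha2\bigl(\|u\|_2^2-\|v\|_2^2\bigr)\le-\frac\alpha2\|u-v\|_2^2.
\end{equation}

\smallskip\noindent
\emph{Decrease of the cost.} In both cases $B$ is $L^2$-admissible, so we may use \eqref{grad} with $r=2$. If $v,\tilde v\in\U$ and both $v-\tilde v$ and $\phi$ vanish outside an interval $\Delta$, it gives
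\begin{equation}\label{block}
|\langle\nabla J[v]-\nabla J[\tilde v],\phi\rangle|\le\Lambda(\Delta)\|v-\tilde v\|_2\|\phi\|_2,
\end{equation}
where
\[
\Lambda(\Delta)\doteq C\Bigl(|\Delta|^{1/2}+\lambda(T-\Delta)^2+\int_I\lambda(t-\Delta)^2\d t\Bigr).
\]
By \eqref{L2}, there is $\delta>0$ with $\Lambda(\Delta)\le\alpha/2$ whenever $|\Delta|\le\delta$. Apply \eqref{mean} and \eqref{block} to each pair $v^{t_k},v^{t_{k+1}}$ and sum:
\[
J[u]-J[\bar u]\le\langle\widehat Y,w\rangle+\frac\alpha4\|w\|_2^2.
\]
Combining this with \eqref{prox} for $v=\bar u$, we get
\begin{equation}\label{decr}
\mathcal I[\bar u]-\mathcal I[u]\ge\frac\alpha4\|w\|_2^2.
\end{equation}

\smallskip\noindent
\emph{A bound independent of the partition.} We claim that
\begin{equation}\label{tri}
\|\widehat Y-\nabla J[\bar u]\|_2\le C\|w\|_2.
\end{equation}
This is clear for $w=0$. Otherwise, take any $\phi$ with $\|\phi\|_2=\|w\|_2$. For $R=[t_i,t_j)$, define
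\[
m(R)\doteq\int_R\bigl(|w|^2+|\phi|^2\bigr)\d t,\quad
\Theta(R)\doteq\int_R(\widehat Y-y^{t_i})\cdot\phi\d t.
\]
If $R\neq\emptyset$, let $k\ge i$ be the least index with $m([t_i,t_{k+1}))\ge m(R)/2$. The possibly empty intervals $R^-\doteq[t_i,t_k)$ and $R^+\doteq[t_{k+1},t_j)$ satisfy $m(R^\pm)\le m(R)/2$. Moreover,
\begin{multline*}
\Theta(R)-\Theta(R^-)-\Theta(R^+)
=\int_{t_k}^{t_{k+1}}(y^{t_k}-y^{t_i})\cdot\phi\d t\\
+\int_{R^+}(y^{t_{k+1}}-y^{t_i})\cdot\phi\d t.
\end{multline*}
By \eqref{block}, the modulus of the right side is at most
\[
2\Lambda(R)\|\mathbf 1_Rw\|_2\|\mathbf 1_R\phi\|_2\le\Lambda(R)\,m(R).
\]

Repeat this splitting, starting from $[0,T)$. The process ends, since each split removes a cell. Generation $n$ consists of at most $2^n$ disjoint intervals, each with $m(R)\le2^{1-n}\|w\|_2^2$. The sum of their $\Lambda(R)$ is at most $C(2^{n/2}+\kappa_n)$. By \eqref{L2},
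\[
|\langle\widehat Y-y^0,\phi\rangle|\le C\|w\|_2^2\sum_n2^{-n}(2^{n/2}+\kappa_n)\le C\|w\|_2^2.
\]
Since $y^0=\nabla J[\bar u]$, this proves \eqref{tri}.

\smallskip\noindent
\emph{Rates.} The projection $\Pi_U$ is nonexpansive, so \eqref{tri} gives
\[
\varrho[\bar u]\le\|w\|_2+\alpha^{-1}\|\widehat Y-\nabla J[\bar u]\|_2\le C\|w\|_2.
\]
Together with \eqref{decr}, this is the first assertion. The residual bounds follow by summation, since $\mathcal I$ is bounded on $\U$ by $(\mathbf A_+)$.

If $J$ is convex, then \eqref{prox} implies, for every $v\in\U$,
\begin{align*}
\mathcal I[u]-\mathcal I[v]&\le\langle\nabla J[u]-\widehat Y,u-v\rangle-\frac\alpha2\|u-v\|_2^2\\
&\le\frac1{2\alpha}\|\nabla J[u]-\widehat Y\|_2^2\le C\|w\|_2^2.
\end{align*}
The last step uses \eqref{tri} and \eqref{block} with $\Delta=I$. By \eqref{decr}, $\mathcal I[u]-\inf\mathcal I\le C_1(\mathcal I[\bar u]-\mathcal I[u])$ with a constant $C_1>0$ depending only on the data. The final assertion follows with $\vartheta=C_1/(1+C_1)$.

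\end{document}
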